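\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,enumitem,tcolorbox}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cU}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rank}{rank}

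\title{Exact Sample Complexity and Subquadratic Time\\ for Rank-1 Tensor Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many uniformly drawn entries are needed to complete a rank-1 tensor in $\otimes_{k=1}^N\R^d$ with nonzero entries. We find the optimal success probability up to $o(1)$ at every sample size, with no restriction on how $d$ and $N$ compare. For success probability $2/3$, the sample complexity is $(1+o(1))\max\{N(d-1),\,d\log dN\}$. It equals $N(d-1)+2$ exactly when $N\ge\log(dN)+2$ and $dN$ is large. Gomez-Leos and L\'opez had placed it between $\Omega(d\log dN)$ and $O((dN)^2\log d)$, and asked whether it is $\Theta(dN\log dN)$.

We also show that extra samples make the problem faster to solve. For constant $N\ge3$ we obtain total time $\tilde O(d^{2-2/N})$, whereas general sparse linear solvers take about $d^2$. Finally, we allow zero entries and find, up to absolute constants, the number of samples that determines any given rank-1 tensor.
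\end{abstract}

\section{Introduction}

In tensor completion, one sees a few entries of an array $\cU\in\otimes_{k=1}^N\R^d$ and must infer the others from a low-rank assumption. The most basic assumption is that $\cU=\bu_1\otimes\dots\otimes\bu_N$ has rank 1, that is,
\[
\cU_{(i_1,\dots,i_N)}=(\bu_1)_{i_1}\cdots(\bu_N)_{i_N}\qquad\text{for all }(i_1,\dots,i_N)\in[d]^N .
\]
Gomez-Leos and L\'opez~\cite{GL24} studied the following task. Throughout, $d,N\ge2$.

\begin{tcolorbox}[colframe=black,colback=white,sharp corners]
\textbf{Problem:} Rank-1 Completion

\textbf{Input:} Independent, uniformly located entries of a rank-1 tensor $\cU$ with no zero entry

\textbf{Output:} An entry oracle for a tensor $\hat\cU$ that equals $\cU$ with probability at least $2/3$
\end{tcolorbox}

Their main theorem gives an algorithm with $m=O((dN)^2\log d)$ samples and runtime $O(m(dN)^2)$, and a lower bound of $\Omega(d\log dN)$ samples. They conjectured that $O(d\log d)$ samples suffice for constant $N$, and asked whether $\Theta(dN\log dN)$ is the threshold in general. We show that it is not, and we improve the runtime as well.

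\begin{theorem}[informal version of Theorems~\ref{thm:samples} and~\ref{thm:time}]
As $dN\to\infty$, the sample complexity of \textbf{Rank-1 Completion} is $(1+o(1))\max\{N(d-1),\,d\log dN\}$. For $N\ge\log(dN)+2$ it is eventually equal to $N(d-1)+2$. For constant $N\ge3$, an algorithm that draws more samples solves the problem in total time $\tilde O(d^{2-2/N})$.
\end{theorem}

\paragraph{Prior Work}
Completing a rank-1 tensor amounts to solving one linear system over $\F_2$ for the signs and one over $\R$ for the magnitudes~\cite{KKKR17,SSZ20,GL24}. For \emph{fixed} $N$, Hamaguchi and Tanigawa~\cite{HT24} proved that $(1+o(1))d\log d$ entries determine a generic tensor of constant rank. Their rank-1 analysis goes through these systems, so it already implies the constant-$N$ conjecture above. We claim no novelty for that threshold. Our sample bounds are uniform in $N$, and they give the best success probability of any algorithm, which can exceed the probability that the completion is unique.

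The sign system is a sparse random binary matrix. Related models have been studied with a prescribed number of ones per vector~\cite{Cal97,CFP19} and with independent entries~\cite{Coo00}. We borrow three ideas from the random matrix literature: counting kernel vectors by weight, exposing the last rows by Fourier analysis (e.g.~\cite{Map10}), and bounding real rank by reduction modulo large primes (e.g.~\cite{NP18}).

As for runtime, Wiedemann's method~\cite{Wie86} and conjugate gradients~\cite{HS52} solve the two systems in time $\tilde O(d^2)$ for constant $N$. The recent solver for tall sparse systems in~\cite{FS26} is also quadratic in the number of unknowns. Guarantees for spectral, propagation and semidefinite methods are stated for about $d^{N/2}$ random entries~\cite{SZ24,CL25}. Several of these methods tolerate noise (see also~\cite{ZDN26}), which ours do not. Our exponent $2-2/N$ is below $\min\{2,N/2\}$ for every $N\ge3$, and we know of no earlier algorithm with this property.

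Our fast algorithm combines two known devices. One is symbolic elimination from a small set of variables, as in structured Gaussian elimination~\cite{LO90} and LDPC encoding~\cite{RU01}. The other is a majority vote that makes an approximate solution exact, as for planted XOR instances (e.g.~\cite{BHLM25}). We show that elimination leaves a system that is polynomially smaller and still sparse, and that a small part of it is enough to start the vote.

\paragraph{Our Results}
Let $P^*(m)$ be the best worst-case probability of exact recovery from $m$ samples, over all algorithms. Let $m^*_\delta$ be the least $m$ with $P^*(m)\ge1-\delta$, and let $m^*:=m^*_{1/3}$. Put
\[
n:=dN,\qquad r:=N(d-1)+1,\qquad \lambda(m):=ne^{-m/d}.
\]
For an integer $c$, put $H(c):=0$ if $c<0$, and otherwise
\[
H(c):=\sum_{j\ge0}(-1)^j\,2^{-cj-j(j+1)/2}.
\]
Truncating the alternating series gives $H(0)\le5/8$, $H(1)\ge0.779$, and $1-2^{-c-1}\le H(c)\le1$ for $c\ge0$.

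\begin{theorem}\label{thm:samples}
There is an absolute constant $n_0$ such that the following hold.
\begin{enumerate}[label=(\alph*)]
\item As $n\to\infty$, uniformly in $d$, $N$ and $m$,
\[
P^*(m)=e^{-\lambda(m)}\,H(m-r)+o(1).
\]
For every $m\ge r$, Algorithm~\ref{alg:opt} attains $P^*(m)$ in expected time $\tilde O(m^2N)$.
\item We have $m^*=\max\bigl\{r+1,\ d\log\frac{dN}{\log(3/2)}\bigr\}+o(d)$. If $n\ge n_0$ and $N\ge\log(dN)+2$, then
\[
m^*=N(d-1)+2 .
\]
\item For all $d,N\ge2$ and $0<\delta\le1/3$, we have $m^*_\delta=\Theta\bigl(dN+d\log(d/\delta)\bigr)$, with absolute constants.
\item Let $n\ge n_0$ and $\rho>0$. For any estimator using at most $\max\{r,\,d\log(dN/2)\}$ samples, there is a rank-1 tensor with entries $\pm\rho$ on which $\|\hat\cU-\cU\|_F\ge\rho\sqrt{d^{N-1}}$ with probability greater than $1/3$.
\end{enumerate}
\end{theorem}

At $m=m^*$ the runtime in (a) is $\tilde O(d^2N^3)$. Part (c) gives the dependence on $\delta$, which~\cite{GL24} also left open. The next theorem trades samples for time.

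\begin{theorem}\label{thm:time}
Let $N\ge3$ and $1\le\Delta\le d^{1-2/N}$. There is an algorithm for \textbf{Rank-1 Completion} that draws $O(\Delta d\log n\log\log n+n)$ samples, fails with probability at most $6/n^2$, and has expected runtime
\[
\tilde O\bigl(N^4\,d^2\,\Delta^{-2/(N-2)}\bigr),
\]
including the time to read the samples. At $\Delta=d^{1-2/N}$ this is $\tilde O(N^4d^{2-2/N})$.
\end{theorem}

Thus for constant $N$ and any fixed $\varepsilon>0$, a budget of $d^{1+\varepsilon}$ samples allows runtime $d^{2-\Omega(1)}$. Cubic tensors can be completed in time $\tilde O(d^{4/3})$, against $\tilde O(d^4)$ in~\cite{GL24}.

Our last theorem drops the hypothesis of nonzero entries. Say that the samples \emph{determine} $\cU$ if no other tensor of rank at most 1 agrees with them.

\begin{theorem}\label{thm:zeros}
Let $\cU=\bu_1\otimes\dots\otimes\bu_N\ne0$, where $\bu_k$ has $s_k$ nonzero coordinates. Put
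\[
p:=\prod_k\frac{s_k}{d},\qquad M:=\sum_k(s_k-1)+\bigl(\max_ks_k\bigr)\log d+\log N,
\]
and let $\tau$ be the first time at which the samples determine $\cU$. There are absolute constants $c_1,C_1>0$ such that $c_1M/p\le\tau\le C_1M/p$ with probability at least $2/3$. An algorithm that is not given the $s_k$ stops after exactly $\tau$ samples and returns $\cU$, in time polynomial in $n$ and $\tau$.
\end{theorem}

\begin{remark}
The value $N(d-1)+2$ is one more than the number of free parameters. Attaining it relies on guessing: with probability bounded away from zero, the samples leave several sign patterns possible, and Algorithm~\ref{alg:opt} picks one at random.
\end{remark}

\paragraph{Notation}
Logarithms are natural unless a base is shown. Limits are taken as $n\to\infty$, and $\tilde O$ hides factors polylogarithmic in $n$ and the number of samples. The sampled positions are $Y_1,Y_2,\dots$, and $Y$ is an independent uniform position. The \emph{slice} $(k,a)$ is the set $\{\bi\in[d]^N:i_k=a\}$, so there are $n$ slices. A slice is \emph{missed} if it contains no sample. We write $E_m$ for the event that $Y_1,\dots,Y_m$ miss no slice. As in~\cite{GL24}, real arithmetic, $\log$ and $\exp$ are exact and have unit cost. Our algorithms return factor vectors, so an entry query costs $O(N)$.

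\section{Rank-1 Tensors as Additive Functions}

Call $f:[d]^N\to\K$ \emph{additive} over a field $\K$ if $f(\bi)=\sum_kx_k(i_k)$ for some $x_1,\dots,x_N:[d]\to\K$. These functions form a vector space $C^\K$. The $x_k$ represent zero exactly when they are constants with sum zero, so $\dim C^\K=n-(N-1)=r$. Taking signs and logarithms gives the characterization used in~\cite{GL24}.

\begin{observation}\label{obs:pair}
The map $(f,\tilde f)\mapsto(-1)^f\exp(\tilde f)$ is a bijection from $C^{\F_2}\times C^\R$ to the rank-1 tensors with nonzero entries.
\end{observation}

The ambiguity left after $m$ samples is the kernel
\[
K_m^\K:=\{f\in C^\K:f(Y_1)=\dots=f(Y_m)=0\},\qquad K_m:=K_m^{\F_2}.
\]
If $\B$ is the $m\times n$ incidence matrix of samples and slices, then $\dim K_m^\K=r-\rank_\K(\B)$. Reduction modulo a prime $q$ cannot raise the rank, so
\begin{equation}\label{eq:dims}
r-m\le\dim K_m^\R\le\dim K_m^{\F_q}.
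\end{equation}
The indicator of a missed slice lies in $K_m^\K$ for every $\K$. We solve linear systems with the following standard tool.

\begin{fact}[\cite{Wie86,HS52}]\label{fact:solve}
Consider a consistent linear system over $\F_2$ or $\R$ with at most $T$ rows, at most $T$ columns and at most $\nu$ nonzero coefficients. A solution can be found with $T(T+\nu)\log^{O(1)}T$ field operations in expectation.
\end{fact}

Over $\F_2$ this is Wiedemann's algorithm; see also~\cite[Lemma 4.2]{FS26}. Over $\R$ it is conjugate gradients on the normal equations, which terminates within $T$ iterations. To get a \emph{uniformly random} solution of $\B\mathbf x=\mathbf b$ over $\F_2$, draw $\mathbf z$ uniformly, solve $\B\mathbf x=\mathbf b+\B\mathbf z$, and return $\mathbf x+\mathbf z$.

\begin{algorithm}[ht]
\caption{Solve-and-Guess}\label{alg:opt}
\begin{algorithmic}[1]
\item[\textbf{Input:}] The entries of $\cU$ at $Y_1,\dots,Y_m$
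\State $f\gets$ a uniformly random element of $C^{\F_2}$ that matches the observed signs
\State $\tilde f\gets$ any element of $C^\R$ that matches the observed log-magnitudes
\State \textbf{return} $\hat\cU=(-1)^f\exp(\tilde f)$, in factored form
\end{algorithmic}
\end{algorithm}

This is the algorithm of~\cite{GL24} with a faster solver and random tie-breaking. The tie-breaking makes it minimax optimal.

\begin{lemma}\label{lem:minimax}
We have $P^*(m)=\E\bigl[\one\{K_m^\R=0\}/|K_m|\bigr]$, and Algorithm~\ref{alg:opt} succeeds with at least this probability on every input.
\end{lemma}
\begin{proof}
Given the positions, step 1 is correct with probability $1/|K_m|$, and step 2 is correct whenever $K_m^\R=0$. For the converse, draw the input by taking $f$ uniform on $C^{\F_2}$ and $\tilde f$ an independent nondegenerate Gaussian on $C^\R$. Given the samples, $f$ is uniform on a coset of $K_m$, and $\tilde f$ has no atoms unless $K_m^\R=0$. So no output is correct with conditional probability above $\one\{K_m^\R=0\}/|K_m|$.
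\end{proof}

To evaluate this expectation, we split the kernel into two kinds of functions.

\begin{definition}
Let $q$ be prime and $\omega:=e^{2\pi\sqrt{-1}/q}$. The \emph{bias} of $f\in C^{\F_q}$ is $\beta(f):=\max_{j\in\F_q\setminus\{0\}}|\E\,\omega^{jf(Y)}|$. We call $f$ \emph{flat} if $\beta(f)\le n^{-2}$, and \emph{biased} otherwise.
\end{definition}

\begin{lemma}\label{lem:kernel}
Fix a prime $q$ and a constant $\Lambda\ge1$. Suppose that $m\ge r-\Lambda$ and $\lambda(m)\le\Lambda$.
\begin{enumerate}[label=(\roman*)]
\item With probability $1-o(1)$, every biased $f\in K_m^{\F_q}$ is a linear combination of indicators of missed slices.
\item The expected number of flat $f\in K_m^{\F_q}$ is at most $q^{r-m}+o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}See Section~\ref{sec:kernel}.\end{proof}

\begin{lemma}\label{lem:law}
Let $Q(m):=\E\bigl[\one\{E_m\}/|K_m|\bigr]$. Uniformly over $m\ge r$, both $P^*(m)$ and $Q(m)$ equal $e^{-\lambda(m)}H(m-r)+o(1)$.
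\end{lemma}
\begin{proof}See Section~\ref{sec:law}.\end{proof}

The point of Lemma~\ref{lem:kernel} is that it applies slightly \emph{before} time $r$. If no slice is missed by then, all nonzero kernel elements are flat. The last few samples therefore act on the kernel like the rows of a uniform binary matrix, which produces the factor $H$. The factor $e^{-\lambda(m)}$ is the probability that no slice is missed.

\section{Proof of Lemma~\ref{lem:kernel}}\label{sec:kernel}

We begin with two estimates on a general box with side lengths $s_1,\dots,s_N$, since Section~\ref{sec:zeros} needs them there. For each additive $f$ over $\F_q$, fix a representation
\[
f(\bi)=f_0+\sum\nolimits_ky_k(i_k)
\]
in which $0$ is a most frequent value of each $y_k$. Let $W$ be the set of slices $(k,a)$ with $y_k(a)\ne0$, and define
\[
w(f):=\sum\nolimits_{(k,a)\in W}1/s_k,\qquad z(f):=\PP(f(Y)=0).
\]
Thus $\PP(f\in K_m^{\F_q})=z(f)^m$. Put $\gamma:=\sin^2(\pi/q)$ and $\theta:=\gamma/8$.

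\begin{claim}\label{claim:bias}
We have $\beta(f)\le e^{-\gamma w(f)}$, \ $z(f)\le1/q+\beta(f)$, and $z(f)\le e^{-2\theta\min\{w(f),1\}}$.
\end{claim}
\begin{proof}
Let $w_k$ be the fraction of points at which $y_k\ne0$. No value of $y_k$ has frequency above $1-w_k$, so two independent uniform points receive different values with probability at least $w_k$. For $j\ne0$ it follows that
\[
|\E\,\omega^{jy_k}|^2\le1-(1-\cos(2\pi/q))\,w_k\le e^{-2\gamma w_k}.
\]
Multiplying over $k$ gives the first bound. Fourier inversion gives $z\le1/q+(1-1/q)\beta$, which implies the second bound and also $z\le1-(1-e^{-\gamma w})/2$. The third bound follows because $1-e^{-t}\ge t/2$ on $[0,1]$.
\end{proof}

\begin{corollary}\label{cor:union}
Let $r':=1+\sum_k(s_k-1)$. After $m\ge1$ uniform samples from the box,
\[
\PP(K_m\ne0)\le2^{r'}e^{-m/4}+2\Bigl(\exp\Bigl(\sum\nolimits_ks_ke^{-m/(4s_k)}\Bigr)-1\Bigr).
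\]
\end{corollary}
\begin{proof}
For $q=2$ we have $2\theta=1/4$. The first term bounds the sum of $z^m$ over all $f$ with $w>1$. The constant function $1$ is not in $K_m$. Every other nonzero $f$ is specified by $f_0$ and a nonempty $W$, and the sum of $e^{-mw/4}$ over these is at most $2\bigl(\prod_k(1+e^{-m/(4s_k)})^{s_k}-1\bigr)$.
\end{proof}

We now return to $s_1=\dots=s_N=d$ and the hypotheses of the lemma. Since $r>n/2$, we have $m\ge n/3$ for large $n$.

For (ii), the expectation is at most $q^r(1/q+n^{-2})^m$. This is $q^{r-m}(1+o(1))=q^{r-m}+o(1)$ when $m\le2n$. It decreases in $m$, so it is $o(1)$ when $m>2n$.

For (i), note that $e^{-m/d}\le\Lambda/n$. Summing over $f_0$ and the values $y_k(a)$, we get for $0\le t\le1$ that
\begin{equation}\label{eq:gen}
\sum\nolimits_fe^{-tmw(f)}\le q\bigl(1+qe^{-tm/d}\bigr)^n\le q\exp\bigl(q\Lambda n^{1-t}\bigr).
\end{equation}
Call $f$ a \emph{violation} if it is biased, lies in $K_m^{\F_q}$, and is not a combination of indicators of missed slices. Let $\varepsilon:=1/\log n$. We show that the expected number of violations is $o(1)$ in each of four ranges of $w=w(f)$.

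\paragraph{Range 1: $w\le\varepsilon$.}
Let $X$ be the number of slices in $W$ that contain $Y$. It is a sum of independent indicators, one per mode, so $\E X=w$ and $\E X(X-1)\le w^2$.

If $f_0\ne0$, then $z\le\PP(X\ge1)\le\varepsilon\le e^{-1-w}$ for large $n$. By~\eqref{eq:gen} with $t=1$, these functions contribute at most $e^{-m}qe^{q\Lambda}=o(1)$.

If $f_0=0$, then $z\le1-\PP(X=1)\le1-w+w^2\le e^{-(1-\varepsilon)w}$. For $f$ to be a violation, some sample must lie in a slice of $W$. Since $f$ vanishes at that sample, it lies in at least two such slices. As $\PP(X\ge2)\le w^2/2$, the probability that $f$ is a violation is at most
\[
m\,\frac{w^2}{2}\,z^{m-1}\le mw^2e^{-(1-\varepsilon)mw}\le\frac{1}{\varepsilon^2m}\,e^{-(1-2\varepsilon)mw}.
\]
The last step uses $u^2e^{-u}\le1$ with $u=\varepsilon mw$. Since $n^{2\varepsilon}=e^2$, \eqref{eq:gen} bounds the sum over $f$ by $O(\log^2n/m)=o(1)$.

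\paragraph{Range 2: $\varepsilon<w\le1$.}
Here $z^m\le e^{-\theta m\varepsilon}e^{-\theta mw}$. By~\eqref{eq:gen} with $t=\theta$, the contribution is at most $q\exp(-\theta m/\log n+q\Lambda n^{1-\theta})=o(1)$.

\paragraph{Range 3: $1<w\le\sqrt{\log n}$.}
Take $t=\theta/\sqrt{\log n}$ in~\eqref{eq:gen}. Since $n^{-t}\to0$, this range contains at most $e^{\theta m+o(n)}$ functions. Each has $z^m\le e^{-2\theta m}$, so the contribution is $o(1)$.

\paragraph{Range 4: $w>\sqrt{\log n}$.}
Here $\beta\le e^{-\gamma\sqrt{\log n}}=o(1)$, so $z^m\le q^{-m}e^{o(m)}$. If $m\ge2r$, summing over all $q^r$ functions gives $o(1)$. Otherwise $2N>m/d\ge\log(n/\Lambda)$, so $N\ge\frac13\log n$ for large $n$. The claim below then bounds the contribution of the biased functions by $q^{r-m}e^{o(n)-\Omega(n)}=o(1)$, which completes the proof of Lemma~\ref{lem:kernel}.

\begin{claim}
If $N\ge\frac13\log n$, then at most an $e^{-\Omega(n)}$ fraction of $C^{\F_q}$ is biased.
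\end{claim}
\begin{proof}
Choose the $n$ values $x_k(a)\in\F_q$ independently and uniformly, so that $f=\sum_kx_k$ is uniform on $C^{\F_q}$. By a union bound it suffices to treat one $j\ne0$. We have $|\E_Y\omega^{jf(Y)}|=\prod_kb_k$, where the variables $b_k:=|d^{-1}\sum_a\omega^{jx_k(a)}|$ are independent and $\E b_k^2=1/d$.

If $d\le4e^{12}$, then $N=\Omega(n)$, and Markov's inequality gives $\PP(\prod_kb_k>n^{-2})\le n^4d^{-N}=e^{-\Omega(n)}$.

If $d>4e^{12}$, then the average $\bar b:=N^{-1}\sum_kb_k$ has mean at most $d^{-1/2}\le e^{-6}/2$. Changing one value $x_k(a)$ moves $\bar b$ by at most $2/n$. By the AM--GM inequality, $\prod_kb_k>n^{-2}\ge e^{-6N}$ implies $\bar b>e^{-6}$. McDiarmid's inequality bounds the probability of this by $\exp(-e^{-12}n/8)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:law}}\label{sec:law}

We use two routine computations, which are proved in the appendices.

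\begin{claim}\label{claim:coupon}
Uniformly over $m\ge n/3$, we have $\PP(E_m)=e^{-\lambda(m)}+o(1)$.
\end{claim}

\begin{claim}\label{claim:uniform}
Let $h(a,b):=\E[1/|\ker\mathbf M|]$ for a uniform $a\times b$ matrix $\mathbf M$ over $\F_2$. For each $c\ge0$, $h(L+c,L)\to H(c)$ as $L\to\infty$.
\end{claim}

It suffices to prove the lemma along sequences $(d,N,m)$ in which $\lambda(m)\to\lambda_0\in[0,\infty]$ and $m-r$ either is a constant $c\ge0$ or tends to infinity. Indeed, every sequence has such a subsequence. Since $K_m^\R=0$ implies $E_m$, Lemma~\ref{lem:minimax} gives $P^*(m)\le Q(m)\le\PP(E_m)$. This settles the case $\lambda_0=\infty$, so assume $\lambda_0<\infty$.

\paragraph{Magnitudes.}
Fix a prime $q$. If $K_m^\R\ne0$, then $K_m^{\F_q}$ has at least $q-1$ nonzero elements by~\eqref{eq:dims}. If $E_m$ and the conclusion of Lemma~\ref{lem:kernel}(i) also hold, all of them are flat. Lemma~\ref{lem:kernel}(ii) and Markov's inequality give
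\[
Q(m)-P^*(m)\le\PP(E_m,\ K_m^\R\ne0)\le\frac1{q-1}+o(1).
\]
As $q$ is arbitrary, $P^*(m)=Q(m)+o(1)$. It remains to evaluate $Q(m)$, and from now on $q=2$.

\paragraph{Signs when $m-r\to\infty$.}
By Lemma~\ref{lem:kernel}, $\PP(E_m,\ K_m\ne0)\le2^{r-m}+o(1)=o(1)$. Hence $Q(m)=\PP(E_m)+o(1)$. This is the claimed value, because $H(m-r)\to1$.

\paragraph{Signs when $m=r+c$.}
Fix an integer $L\ge1$ and let $m_0:=r-L$. If $\lambda_0>0$, then $m/d=\log n+O(1)$ and $m\ge n/2$, so $d\to\infty$. Whether or not $\lambda_0>0$, we therefore have $\lambda(m_0)=\lambda(m)e^{(L+c)/d}\to\lambda_0$. So Lemma~\ref{lem:kernel} applies at time $m_0$, and $\PP(E_m\setminus E_{m_0})=o(1)$ by Claim~\ref{claim:coupon}.

We always have $\dim K_{m_0}\ge L$, and we first show that equality is likely. At time $m_0$, let $Z$ count the missed slices and let $F$ count the flat kernel elements. Let $A$ be the event that $Z\le L/2$ and the conclusion of Lemma~\ref{lem:kernel}(i) holds. Since $\E Z\le\lambda(m_0)$, we have $\PP(A^c)\le2\lambda_0/L+o(1)$. On $A$,
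\[
2^L\bigl(1+\one\{\dim K_{m_0}>L\}\bigr)\le|K_{m_0}|\le F+2^{L/2}.
\]
Because $\E F\le2^L+o(1)$, taking expectations on $A$ gives $\PP(A)+\PP(A,\ \dim K_{m_0}>L)\le1+2^{-L/2}+o(1)$. Therefore
\[
\PP(\dim K_{m_0}>L)\le\eta_L+o(1),\qquad\eta_L:=4\lambda_0/L+2^{-L/2}.
\]

Let $G$ be the event that $E_{m_0}$ holds, $\dim K_{m_0}=L$, and every nonzero element of $K_{m_0}$ is flat. By the above, $G\subseteq E_m$ and $\PP(E_m\setminus G)\le\eta_L+o(1)$.

Condition on an outcome of the first $m_0$ samples in $G$, and choose a basis $f_1,\dots,f_L$ of $K_{m_0}$. Every nontrivial Fourier coefficient of the law of $(f_1(Y),\dots,f_L(Y))$ has modulus at most $n^{-2}$. So this law is within $2^Ln^{-2}$ of uniform in total variation. The last $L+c$ samples give independent rows with this law, and the kernel of the matrix they form is $K_m$, written in our basis. The conditional mean of $1/|K_m|$ is thus $h(L+c,L)+o(1)$, and
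\[
\bigl|Q(m)-e^{-\lambda_0}h(L+c,L)\bigr|\le\eta_L+o(1).
\]
Letting $L\to\infty$ and applying Claim~\ref{claim:uniform} finishes the proof.\qed

\section{Proof of Theorem~\ref{thm:samples}, Sample Complexity}

\paragraph{Part (a).}
For $m<r$, Lemma~\ref{lem:minimax} and~\eqref{eq:dims} give $P^*(m)=0$. For $m\ge r$, apply Lemmas~\ref{lem:minimax} and~\ref{lem:law}. The matrix $\B$ has $n\le2m$ columns and $mN$ nonzero entries, so Fact~\ref{fact:solve} gives the runtime.

\paragraph{Part (b).}
The function $P^*$ is nondecreasing and $P^*(r)\le5/8+o(1)$. Hence $m^*\ge r+1$ for large $n$. Let $\bar m:=d\log(n/\log(3/2))$, so that $e^{-\lambda(\bar m)}=2/3$.

Suppose that $N\ge\log n+2$. We have $\lambda(r+1)\le ne^{-N+N/d}$. If $N\ge4\log n$, this is at most $1/n$. Otherwise $N/d=N^2/n=o(1)$. In both cases $\lambda(r+1)\le e^{-2}+o(1)$, so for large $n$ we have $r+1>\bar m$ and
\[
P^*(r+1)\ge0.779\exp(-e^{-2})-o(1)\ge0.68-o(1)>2/3 .
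\]
Thus $m^*=r+1=N(d-1)+2$.

Suppose instead that $N<\log n+2$, so that $d\to\infty$. Fix $\eta>0$. If $m\le\bar m-\eta d$, then $P^*(m)\le(2/3)^{e^\eta}+o(1)<2/3$. If $m\ge\max\{r+1,\bar m\}+\eta d$, then $H(m-r)\to1$ and $P^*(m)\ge(2/3)^{e^{-\eta}}-o(1)>2/3$. Hence $m^*=\max\{r+1,\bar m\}+o(d)$.

\paragraph{Part (c).}
If $m\ge4\max\{n+\log(2/\delta),\ d\log(8n/\delta)\}$, each term in Corollary~\ref{cor:union} is at most $\delta/2$. Algorithm~\ref{alg:opt} succeeds when $K_m=0$, by~\eqref{eq:dims}. This proves the upper bound.

For the lower bound, $m^*_\delta\ge r>dN/2$. Together with (b), this also gives $m^*_\delta\ge m^*=\Omega(d\log d)$. Finally, a fixed slice is missed with probability $(1-1/d)^m\ge4^{-m/d}$, and $P^*(m)\le\PP(E_m)$. So $m^*_\delta\ge d\log_4(1/\delta)$.

\paragraph{Part (d).}
We may assume that $m=\max\{r,\lfloor d\log(n/2)\rfloor\}$. Let $\cU=\rho(-1)^f$ with $f$ uniform on $C^{\F_2}$. A nonzero additive function is nonzero at $d^{N-1}$ or more points: either it is constant, or it is nonconstant on every fiber of some mode. So distinct candidates for $\cU$ are at distance at least $2\rho\sqrt{d^{N-1}}$, and at most one is closer than $\rho\sqrt{d^{N-1}}$ to $\hat\cU$. Given the samples, $\cU$ is uniform over $|K_m|$ candidates. Hence
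\[
\PP\bigl(\|\hat\cU-\cU\|_F<\rho\sqrt{d^{N-1}}\bigr)\le Q(m)+\tfrac12\PP(E_m^c)
=e^{-\lambda(m)}H(m-r)+\tfrac12\bigl(1-e^{-\lambda(m)}\bigr)+o(1).
\]
If $m=r$, this is at most $5/8+o(1)$. Otherwise $\lambda(m)\ge2$, and it is at most $(1+e^{-2})/2+o(1)$. Both bounds are below $2/3$ for large $n$, and averaging over $f$ yields the required tensor.\qed

\section{Proof of Theorem~\ref{thm:time}, Runtime}

By Observation~\ref{obs:pair}, it suffices to recover an additive function $f(\bi)=\sum_kx_k(i_k)$ over $\K\in\{\F_2,\R\}$ with failure probability at most $3/n^2$. Put
\[
g:=d\,\Delta^{-1/(N-2)},\qquad t_j:=\min\bigl\{d,\ g\,2^{(N-1)^j}\bigr\},\qquad v_j:=\lceil t_j\rceil\qquad(j\ge0).
\]
The range of $\Delta$ gives $d\le\Delta d\le g^2$. Let $J$ be the least $j$ with $t_j=d$. If $J\ge1$, then $(N-1)^{J-1}<\log_2d$. In all cases, therefore,
\begin{equation}\label{eq:depth}
J\le1+\log_2\log_2d,\qquad(N-1)^J\le N\log_2d .
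\end{equation}

The \emph{seeds} are the slices $(k,a)$ with $a\le v_0$. There are $\sigma:=Nv_0\le3Ng$ of them. We introduce a vector $\by$ of $\sigma$ unknowns, one per seed, and write $\by^*$ for the true values $x_k(a)$ on the seeds. Algorithm~\ref{alg:fast} tries to give each slice an affine \emph{form} $\ell_{k,a}(\by)$ such that $\ell_{k,a}(\by^*)=x_k(a)$. A form is stored as a constant and a list of signed unknowns, with repetition allowed. Each seed starts with its own unknown as its form. Once all forms exist, we write $f_\by(\bi):=\sum_k\ell_{k,i_k}(\by)$. This function is additive for every $\by$, and $f_{\by^*}=f$.

\begin{algorithm}[ht]
\caption{Propagate-Solve-Vote}\label{alg:fast}
\begin{algorithmic}[1]
\item[\textbf{Input:}] Sampling access to $f\in C^\K$. Every step and round uses fresh samples.
\State \textbf{Propagate.} Run $J$ rounds, each with $\lceil16\Delta d\log n\rceil$ samples. Suppose a sample $\bi$ lies in exactly one slice $(k,i_k)$ that had no form when the round began. If that slice still has none, set $\ell_{k,i_k}\gets f(\bi)-\sum_{l\ne k}\ell_{l,i_l}$. Abort if some slice has no form after the last round.
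\State \textbf{Solve.} Draw $T:=\lceil8\sigma+64\log n\rceil$ samples. Using Fact~\ref{fact:solve}, find $\by$ such that $f_\by=f$ on all of them.
\State \textbf{Vote.} Draw $\lceil24d\log n\rceil$ samples. Let $\phi_k(a)$ be a most frequent value of $f-f_\by$ among the samples in slice $(k,a)$, or $0$ if there are none.
\State \textbf{return} $\bi\mapsto f_\by(\bi)+\sum_k\phi_k(i_k)+\kappa$, with the constant $\kappa$ chosen to match one sample of $f$.
\end{algorithmic}
\end{algorithm}

We analyze the steps in order, each conditional on the success of the earlier ones.

\begin{claim}
With probability at least $1-n^{-2}$, step 1 gives every slice a form. Each form has at most $N\log_2d$ unknowns in its list.
\end{claim}
\begin{proof}
By induction, after $j$ rounds every form is correct at $\by^*$ and has a list of length at most $(N-1)^j$. The length bound follows from~\eqref{eq:depth}.

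Suppose that after $j<J$ rounds, each mode has at least $v_j$ slices with forms. This is true for $j=0$. Fix a mode $k$ and split $[d]$ into $v_{j+1}$ blocks, each of size at least $\lfloor d/v_{j+1}\rfloor\ge d/(2v_{j+1})$. Since $\Delta(g/d)^{N-2}=1$,
\[
\Delta d\,(v_j/d)^{N-1}\ge\Delta d\,(g/d)^{N-1}\,2^{(N-1)^{j+1}}=g\,2^{(N-1)^{j+1}}\ge v_{j+1}/2 .
\]
Consider the event that a sample has its $k$th coordinate in a given block, while its other $N-1$ slices had forms when the round began. Its probability is at least $(v_j/d)^{N-1}/(2v_{j+1})\ge1/(4\Delta d)$. So except with probability $n^{-4}$, the block contains a slice with a form after the round. If this holds for all blocks in all modes, each mode has at least $v_{j+1}$ forms. There are at most $n$ blocks per round and at most $n$ rounds, and $v_J=d$.
\end{proof}

The equations in step 2 need not determine $f$, as they may miss most slices. They do determine it approximately. Call $\by$ \emph{bad} if $\PP(f_\by(Y)\ne f(Y))>1/4$.

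\begin{claim}
With probability at least $1-n^{-2}$, the system in step 2 has no bad solution.
\end{claim}
\begin{proof}
Reveal the equations one at a time. Their solution set is an affine space containing $\by^*$, initially of dimension $\sigma$. Call an equation \emph{useful} if no bad solution remains before it is revealed, or if it lowers the dimension. An equation that a current solution violates lowers the dimension. So each equation is useful with conditional probability at least $1/4$. If a bad solution survives, then every useful equation lowered the dimension, and there were at most $\sigma\le T/8$ of them. By the Azuma--Hoeffding inequality, this has probability at most $e^{-T/32}\le n^{-2}$.
\end{proof}

\begin{claim}
If $\by$ is not bad, then step 4 returns $f$ with probability at least $1-n^{-2}$.
\end{claim}
\begin{proof}
Write the residual $\psi:=f-f_\by$ as $\sum_k\psi_k(i_k)$. By averaging, each mode $k$ has a slice $(k,a_k)$ on at least $3/4$ of which $\psi$ vanishes. Changing the $k$th coordinate from $a_k$ to $a$ adds $\psi_k(a)-\psi_k(a_k)$ to $\psi$. So on \emph{every} slice $(k,a)$, the residual equals $\psi_k(a)-\psi_k(a_k)$ on at least $3/4$ of the points.

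Fix a slice. Give a sample the score $\xi=1$ if it lies in the slice and has this residual, $\xi=-1$ if it lies in the slice and has another residual, and $\xi=0$ otherwise. Then
\[
\E\,3^{-\xi/2}\le1-\frac{1-\sqrt3/2}{d}\le e^{-1/(8d)} .
\]
By Markov's inequality, the total score in step 3 is positive except with probability $n^{-3}$. Hence with probability at least $1-n^{-2}$, we have $\phi_k(a)=\psi_k(a)-\psi_k(a_k)$ for all $n$ slices. Then $f_\by+\sum_k\phi_k$ differs from $f$ by a constant, which $\kappa$ removes.
\end{proof}

It remains to add up the costs. By~\eqref{eq:depth} and $\sigma\le n$, the number of samples is $O(\Delta d\log n\log\log n+n)$. Each sample in steps 1 and 3 costs $\tilde O(N)$. Each of the $n$ forms is built once and evaluated once, at cost $\tilde O(N)$. The system in step 2 has $T=\tilde O(Ng)$ rows, at most $T$ columns, and at most $N^2\log_2d$ nonzero coefficients per row. By Fact~\ref{fact:solve}, it is solved in expected time $\tilde O(N^4g^2)$. Since $d\le\Delta d\le g^2$, the total is
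\[
\tilde O(N\Delta d+N^2d+N^4g^2)=\tilde O\bigl(N^4d^2\Delta^{-2/(N-2)}\bigr),
\]
as claimed.\qed

\section{Proof of Theorem~\ref{thm:zeros}, Zero Entries}\label{sec:zeros}

Let $S_k$ be the support of $\bu_k$, let $S:=\prod_kS_k$, and let $r':=1+\sum_k(s_k-1)$. Order the modes so that $s_1\ge\dots\ge s_N$. A sample $\bi$ \emph{witnesses} the slice $(k,a)$ if $i_k=a$ and $i_l\in S_l$ for all $l\ne k$. This has probability $p/s_k\le1/2$.

\begin{claim}\label{claim:determine}
The samples determine $\cU$ if and only if (i) all $n$ slices are witnessed, and (ii) no nonzero additive function $S\to\F_2$ vanishes on all the samples in $S$.
\end{claim}
\begin{proof}
If $(k,a)$ has no witness, changing $(\bu_k)_a$ changes $\cU$ but no observed value. If (ii) fails, we can likewise change signs on $S$. Conversely, assume (i) and (ii), and let $\mathbf v_1\otimes\dots\otimes\mathbf v_N$ agree with the samples. The witnesses of the slices with $a\in S_k$ show that each $\mathbf v_k$ is nonzero on $S_k$. The other witnesses then force $\mathbf v_k$ to vanish outside $S_k$. On the box $S$, the two tensors agree by (ii), Observation~\ref{obs:pair} and~\eqref{eq:dims}, which hold on any box with $r'$ in place of $r$.
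\end{proof}

\paragraph{The algorithm.}
Wait for a nonzero sample. From then on, after each draw, let $S'\subseteq S$ be the smallest box containing the nonzero samples. Solve the two linear systems on $S'$ and pad the factors with zeros. The resulting tensor $\cU'$ agrees with all samples and has known support. Test (i) and (ii) for $\cU'$ by Gaussian elimination. By Claim~\ref{claim:determine}, the test first passes at time $\tau$, and then $\cU'=\cU$.

\paragraph{Upper bound.}
If $s_k\ge2$, then $M\ge k(s_k-1)+s_k\log d\ge s_k(k/2+\log d)$. If $s_k=1$, then $M/s_k\ge\log n$. So for $D\ge1$,
\[
\sum\nolimits_kd\,e^{-DM/s_k}\le\sum\nolimits_{k\ge1}e^{-Dk/2}+4^{1-D}=:\varepsilon_D .
\]
Draw $\lceil8DM/p\rceil$ samples. Condition (i) fails with probability at most $\varepsilon_D$. By a Chernoff bound, at least $4DM$ samples fall in $S$, except with probability $e^{-DM}$. Given their number, they are independent and uniform on $S$. Corollary~\ref{cor:union} then shows that (ii) fails with probability at most $2^{M+1}e^{-DM}+2(e^{\varepsilon_D}-1)$. Since $M>1$, these three bounds sum to at most $1/6$ for a large absolute constant $D$.

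\paragraph{Lower bound.}
Let $\eta>0$ be small. Condition (ii) needs $r'$ samples in $S$, so Markov's inequality gives $\PP(\tau\le\eta r'/p)\le\eta$.

Next, consider $\nu\ge2$ disjoint sets of positions, each of probability $\alpha\le1/2$. The events that they are hit are negatively associated~\cite{DR98}, and $1-\alpha\ge e^{-2\alpha}$. So all are hit within $\eta\log\nu/\alpha$ draws with probability at most $(1-\nu^{-2\eta})^\nu$. This tends to $0$ with $\eta$, uniformly in $\nu$. Applied to the witnesses of the $d$ slices in mode 1, it gives $\tau\ge\eta s_1\log d/p$ with probability close to $1$.

Finally, suppose that more than $N/2$ modes have $s_k=1$, and choose $a_k\notin S_k$ in each of them. The witness sets of these slices are disjoint, each has probability $p$, and there are at least $\max\{2,\sqrt N\}$ of them. So $\tau\ge\eta\log N/(2p)$ with probability close to $1$. If at most $N/2$ modes have $s_k=1$, then $r'\ge N/2\ge\log N$, and the first bound covers this term. For a small absolute $\eta$, all these bounds hold together with probability at least $5/6$, and they give $\tau=\Omega(M/p)$.\qed

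\section{Open Questions}

We prove no lower bound on runtime beyond the cost of reading the samples. Is $2-2/N$ the best exponent for constant $N$? Can time $d^{2-\Omega(1)}$ be reached with only $O(d\log d)$ samples? It would also be useful to have the rate of convergence in Theorem~\ref{thm:samples}(a), since our argument gives only a very large $n_0$. Lastly, our runtimes count exact real operations, and we have not studied their bit complexity or numerical stability.

\appendix

\section{Proof of Claim~\ref{claim:coupon}}

Pass to a subsequence along which $\lambda(m)\to\lambda_0\in[0,\infty]$. If $\lambda_0=0$, a union bound over the slices suffices.

If $0<\lambda_0<\infty$, then $m/d=\log n+O(1)$. Since $m\ge n/3$, we get $d=\Omega(n/\log n)$ and $m/d^2\to0$. Fix $j$ and take $j$ distinct slices, $j_k$ of them in mode $k$. All are missed with probability $\prod_k(1-j_k/d)^m=(1+o(1))e^{-jm/d}$, uniformly in the choice. So the $j$th factorial moment of the number of missed slices tends to $\lambda_0^j$. That number is therefore asymptotically Poisson, and $\PP(E_m)\to e^{-\lambda_0}$.

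If $\lambda_0=\infty$, then eventually $m/d\le\log n$, so $d\to\infty$. For fixed $D>0$, the time $m':=\lceil d\log(n/D)\rceil$ is eventually at least $m$, and $\lambda(m')\to D$. Hence $\PP(E_m)\le\PP(E_{m'})\to e^{-D}$. Now let $D\to\infty$.\qed

\section{Proof of Claim~\ref{claim:uniform}}

The quantity $h(a,b)=\E\,2^{\rank\mathbf M-b}$ is the probability that an independent uniform vector lies in the row space of $\mathbf M$. All nonzero vectors are equally likely to lie in the row space. The first standard basis vector lies outside it exactly when the first column of $\mathbf M$ is in the span of the other columns, which has probability $2^{b-1-a}h(a,b-1)$. Thus
\[
h(a,b)=1-(1-2^{-b})\,2^{b-1-a}\,h(a,b-1),\qquad h(a,0)=1 .
\]
Unrolling the recurrence gives
\[
h(L+c,L)=\sum_{j=0}^{L}(-1)^j\,2^{-cj-j(j+1)/2}\prod_{i=0}^{j-1}\bigl(1-2^{i-L}\bigr),
\]
which tends to $H(c)$ by dominated convergence.\qed

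\end{document}
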